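\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\OIC}{\mathrm{OIC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pen}{\mathrm{pen}}

\begin{document}

\begin{center}
{\Large\bf The Threshold of Selection Consistency for GLIM with Unknown Links and Diverging Number of Parameters\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
We determine the signal needed for consistent variable selection in a generalized linear model whose link is only known to be monotone. The signal is the squared distance from the true natural parameters to a wrong model, per omitted relevant covariate. Suppose there are $n$ observations, $p\ge n$ covariates and $p_0=O(\ln p/\ln n)$ relevant ones. With a known link, a signal of order $\ln p$ suffices. We prove that with an unknown link the minimax threshold has order $\ln p+n^{1/6}\sqrt{\ln p}$. A new criterion attains it for every design, without smoothness of the link or knowledge of $p_0$. No procedure does better, even for independent uniform covariates. For larger $p_0$ we find the threshold within a factor $(\ln n)^2$. In contrast, EBIC with the link fitted by maximum likelihood can require a signal of order $n^{1/3}$, however its penalty is chosen.
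\end{quotation}

\section{Introduction}

Association studies and gene expression experiments record far more covariates than subjects. Their aim is often to name the few covariates that affect a disease status or a count. The usual approach is to relate the response to the covariates by a generalized linear model (GLIM) and to compare submodels by an information criterion. The criterion is selection consistent if it picks exactly the relevant covariates with probability tending to one.

The extended Bayes information criterion (EBIC) was proved selection consistent for linear models by Chen and Chen (2008) and for canonical links by Chen and Chen (2012). Luo and Chen (2011) treated non-canonical links. They allowed $p_0=O(n^\alpha)$ relevant covariates out of $p$, where $\ln p=O(n^\kappa)$ and $\alpha+\kappa<1/3$. Later results for EBIC and Bayesian selection include Barber and Drton (2015), Lee, Chae and Martin (2025) and Li and Lu (2026). For the Gaussian linear model the required signal is well understood: the squared distance from the true mean vector to a wrong model must have order $\ln p$ per omitted covariate. See Wainwright (2009) and Shen, Pan and Zhu (2012).

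All these results take the link as given. Luo and Chen (2011) were motivated by the lack of any prior reason to trust the canonical link, but the same doubt applies to every other link. In their leukemia analysis, four links led to three different pairs of genes. It is therefore natural to ask for selection that is consistent under all links at once, and to ask what this costs.

Under Gaussian covariates or a linearity condition, a wrong link still identifies the direction of the coefficient vector (Li and Duan, 1989). Neykov, Liu and Cai (2016) and Rejchel and Bogdan (2020) obtain selection consistency in this way. Han et al.\ (2017) study a rank correlation estimator for random designs. Another approach estimates the link, as in Cosslett (1983) and Balabdaoui, Durot and Jankowski (2019). For fixed designs, Dai et al.\ (2022) bound the total squared error of the fitted means by a multiple of $n^{1/3}p_0\ln^2(np)$, under Lipschitz, eigenvalue and identifiability conditions. The factor $n^{1/3}$ is unavoidable when a monotone function is estimated. To our knowledge, the signal needed for selection under a general design has not been determined.

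In this article we show that, when $p_0\ln n=O(\ln p)$, the threshold is of order
\[
\ln p+n^{1/6}\sqrt{\ln p}.
\]
This signal is sufficient for every design, and it is necessary already for independent uniform covariates. Ignorance of the link thus leaves the order of the threshold unchanged exactly when $\ln p$ is at least of order $n^{1/3}$. Below that point, the threshold is the geometric mean of $\ln p$ and the estimation error $n^{1/3}$. For general $p_0$ the same formula holds with $p_0+\ln p$ in place of $\ln p$, up to logarithmic factors. We also show that no penalty makes the profile likelihood attain the threshold.

The exponent $1/6$ has a precedent in ranking. Pilliat, Carpentier and Verzelen (2023), building on Liu and Moitra (2020), found it, up to logarithmic factors, for deciding which of two monotone sequences dominates the other. They first locate the places where the sequences increase, and we borrow this idea. In their problem the observations come in natural pairs. Two regression models can order the observations in arbitrary ways, and no pairing is given. Our main step is to construct, from the two orders alone, one pairing that detects the lack of fit under every link. Matchings of order-violating pairs were used in property testing by Fischer et al.\ (2002) and in testing conditional independence by Hore et al.\ (2025). We weight the pairs by bands in the style of D\"umbgen (2003). Selection through pairwise tests follows Birg\'e (2006).

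Section 2 defines the criterion and states its consistency. Section 3 gives the lower bounds and the comparison with EBIC. The proofs are collected in the Appendix.

\section{Selection Consistency for GLIM with Unknown Links}

Let $X$ be an $n\times p$ matrix with rows $x_i^\top$, where $n\ge3$ and $p\ge2$. The responses $y_1,\dots,y_n$ are independent, with densities
\[
f(y_i;\theta_i)=\exp\{\theta_iy_i-b(\theta_i)\},\qquad \theta_i=h(x_i^\top\beta),
\]
in a non-degenerate exponential family. A link $g$ corresponds to $h=(g\circ b')^{-1}$. We assume only that $h$ is nondecreasing, since a decreasing $h$ is handled by changing the sign of $\beta$.

The $\theta_i$ lie in a fixed interval $\Theta=[\theta_-,\theta_+]$, $\theta_-<\theta_+$, inside the interior of the natural parameter space. After truncation we may take $h$ to have values in $\Theta$. Fix $B_0,B_1$ with $0<B_0\le b''\le B_1$ on a neighborhood of $\Theta$. Fix also a strictly increasing $\varphi:\mathbb R\to[0,1]$ and put $w_i=\varphi(y_i)$. The positive constants $c$ and $C$ depend only on the family, $\Theta$ and $\varphi$, and may change from line to line.

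Each $\beta$ orders the observations, with ties, by $i\preceq j$ if $x_i^\top\beta\le x_j^\top\beta$. For a model $s\subset\{1,\dots,p\}$, let $\cO(s)$ be the set of orders given by vectors $\beta$ that vanish outside $s$. Put
\[
\cC(\rho)=\{\vartheta\in\Theta^n:\ \vartheta_i\le\vartheta_j\text{ whenever }i\preceq_\rho j\},\qquad
\cM(s)=\bigcup_{\rho\in\cO(s)}\cC(\rho).
\]
Thus $\cM(s)$ consists of the natural parameter vectors that $s$ can produce with some link. The lack of fit of $s$ is
\[
\Delta(s)=\min_{\vartheta\in\cM(s)}\|\theta-\vartheta\|_2^2 .
\]
Up to constant factors, this is the Kullback--Leibler divergence from the truth to the model. Our upper bound holds for the larger quantity
\[
\Gamma(s)=\min_{\vartheta\in\cM(s)}\sum_{i=1}^n\psi(|\theta_i-\vartheta_i|),\qquad \psi(u)=u^2+n^{-1/3}u .
\]
Write $s_0$ for the true model and $p_0=|s_0|$. These, as well as $p$ and $h$, may depend on $n$. Define
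\[
\cA=\{s:|s|\le p_0,\ s\ne s_0\},\qquad \Lambda=p_0\ln n+\ln p,\qquad \Psi(x)=x+n^{1/6}\sqrt x .
\]

EBIC prefers a larger model when its likelihood ratio exceeds a penalty. We replace the likelihood ratio by a statistic $T(\rho,\sigma)$ that measures the evidence against an order $\rho$ and for an order $\sigma$. It is built in four steps.

\begin{description}
\item[Step 1 (matching).] Relabel the observations $1,\dots,n$ in increasing order of $\sigma$, breaking ties by the original labels. Call $(i,j)$ a \emph{discordant pair}, with head $i$ and tail $j$, if $i>j$ and $i\preceq_\rho j$. For $i=n,n-1,\dots,1$, pair $i$ with the smallest $j$ such that $(i,j)$ is discordant and $j$ is not yet a tail, if there is one. Let $M$ be the resulting set of pairs. An observation is used at most once as a head and once as a tail.

\item[Step 2 (splitting).] Put observation $i$ in cell $l(i)=\lceil i/3\rceil$. A pair of $M$ shares a cell with at most ten other pairs. Greedy coloring therefore splits $M$ into 11 classes, such that no two pairs of a class meet the same cell. Fix a class. Each cell $l$ with $1\le l\le n/3$ contains an observation that the class does not use. Let $\tilde w_l$ be the value of $w$ at the first such observation. Set $\tilde w_l=0$ for $l\le0$ and $\tilde w_l=1$ for $l>n/3$.

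\item[Step 3 (weights).] Let $R$ be the largest power of two not exceeding $n^{2/3}$. For $r\in\{1,2,4,\dots,R\}$ put $\lambda_r=3R^{1/4}r^{-3/4}$, and let
\[
U_l=\min_r\Big\{\frac1r\sum_{u=1}^r\tilde w_{l+u}+\lambda_r\Big\},\qquad
D_l=\max_r\Big\{\frac1r\sum_{u=1}^r\tilde w_{l-u}-\lambda_r\Big\}.
\]
The pair $e=(i,j)$ receives the weight $v_e=(U_{l(i)}-D_{l(j)})_+$.

\item[Step 4 (statistic).] Summing over the class, put $Z=\sum_{e=(i,j)}v_e(w_i-w_j)/\|v\|_2$, with $Z=0$ if $v=0$. Then $T(\rho,\sigma)$ is the largest of the 11 values of $(Z_+)^2$.
\end{description}

The \emph{order-based information criterion} is
\[
\OIC(s)=\min_{\rho\in\cO(s)}\ \max_{t\supsetneq s}\ \max_{\sigma\in\cO(t)}
\big\{T(\rho,\sigma)-(2|t|+1)\ln n-|t\setminus s|\ln p\big\},
\]
where an empty maximum is $-\infty$. The selected model $\hat s$ is a smallest $s$ with $\OIC(s)\le0$. It uses no knowledge of $h$, $p_0$, $\Theta$ or the family. We refer to the following conditions.

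\begin{description}
\item[C1] $\theta\in\cM(s_0)$ and $p_0\ge1$.
\item[C2$(\tau)$] $\Delta(s)\ge\tau\,|s_0\setminus s|$ for all $s\in\cA$.
\item[C3] $p\ge n$, $p_0\ge2$ and $p_0\Psi(\Lambda)=o(n)$.
\end{description}

The number $\tau$ is the signal. Condition C3 is used only for the lower bounds. Since $\Delta(\emptyset)\le Cn$, condition C2$(\tau)$ forces $p_0\tau\le Cn$. The last part of C3 therefore says that there is room for signals above $\Psi(\Lambda)$.

\begin{theorem}\label{upper}
There is a constant $C$ with the following property. For any design $X$, if C1 holds and
\begin{equation}\label{sep}
\Gamma(s)\ge C\,\Psi\big(p_0\ln n+|s_0\setminus s|\ln p\big)\qquad\text{for all }s\in\cA,
\end{equation}
then $P(\hat s\ne s_0)\le20/n$. In particular, this bound holds under C1 and C2$(\tau)$ with $\tau\ge C\Psi(\Lambda)$.
\end{theorem}

Two lemmas underlie Theorem~\ref{upper}. The first says that the matching $M$, which does not depend on $\theta$, carries at least half of the lack of fit. Let $\Gamma(\rho)$ be defined like $\Gamma(s)$, with $\cC(\rho)$ in place of $\cM(s)$.

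\begin{lemma}\label{match}
For all orders $\rho,\sigma$ and all $\theta\in\cC(\sigma)$,
\[
\sum_{(i,j)\in M}\psi(\theta_i-\theta_j)\ge\Gamma(\rho)/2 .
\]
\end{lemma}

\begin{lemma}\label{test}
For all orders $\rho,\sigma$ and all $x>0$:
\begin{itemize}
\item[(1)] if $\theta\in\cC(\rho)$, then $P(T(\rho,\sigma)>x)\le11e^{-x}$;
\item[(2)] if $\theta\in\cC(\sigma)$ and $\Gamma(\rho)\ge C\Psi(x)$, then $P(T(\rho,\sigma)\le x)\le4e^{-x}$.
\end{itemize}
\end{lemma}

The null bound in Lemma~\ref{test} is the same for all links and designs. This is why a penalty of EBIC type suffices.

Condition (\ref{sep}) also covers the usual conditions on the size of the coefficients. Suppose that $\|\theta-\vartheta\|_1\ge cn\|\beta^{s_0\setminus s}\|_2$ for all $s\in\cA$ and $\vartheta\in\cM(s)$, where $\beta^{s_0\setminus s}$ is the vector of omitted coefficients. Since $\|u\|_2^2\ge\|u\|_1^2/n$, condition (\ref{sep}) then follows from $\min_{j\in s_0}|\beta_j|\ge C\sqrt{\Lambda/n}$.

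Like all-subsets EBIC, the criterion requires an exhaustive search, and we do not claim a fast algorithm. The proof is unchanged if $|t|$ is restricted by any bound that is at least $2p_0$.

\section{Lower Bounds and Comparison with EBIC}

Define the minimax selection error
\[
\Err(X,p_0,\tau)=\inf_{\tilde s}\ \sup_{(\theta,s_0)}P_\theta(\tilde s\ne s_0).
\]
The supremum is over all pairs with $|s_0|=p_0$ that satisfy C1 and C2$(\tau)$, and is zero if there are none. The procedure $\tilde s$ may use $X$, $p_0$, $\tau$, $\Theta$ and the family.

\begin{theorem}\label{lower}
Under C3, the following hold as $n\to\infty$.
\begin{itemize}
\item[(1)] Let the entries of $X$ be independent and uniform on $[-1/2,1/2]$. If $\tau=o(\Psi(\ln p))$, then $\Err(X,p_0,\tau)\to1$ in probability.
\item[(2)] If $p_0\to\infty$, there are designs $X$ with $\Err\big(X,p_0,c\Psi(p_0)/\ln p_0\big)\ge1/2-o(1)$.
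\end{itemize}
\end{theorem}

Under C3, if $p_0\ln n=O(\ln p)$, Theorems~\ref{upper} and \ref{lower}(1) identify the threshold as $\Psi(\ln p)$ up to a constant factor. For the remaining $p_0$, the upper and lower bounds differ by a factor $O((\ln n)^2)$, which we have not removed. The exponent is determined in both cases. If $p_0\asymp n^\alpha$, $\ln p\asymp n^\kappa$ and $\lambda=\max(\alpha,\kappa)$, the threshold over all designs is
\[
n^{1/6+\lambda/2+o(1)}\quad\text{if }\lambda\le1/3,\qquad\qquad n^{\lambda+o(1)}\quad\text{if }\lambda\ge1/3 .
\]
The whole range $\alpha+\kappa<1/3$ of Luo and Chen (2011) falls in the first case.

The functions $h$ used in the proof are step functions. Only their values at the design points matter, so they can be replaced by smooth monotone functions. A known bound on the derivatives of $h$ would give a different problem, which we do not treat.

We now compare with likelihood methods. Let $\ell(\vartheta)=\sum_i\{y_i\vartheta_i-b(\vartheta_i)\}$. Fitting the link along with the coefficients gives the profile log likelihood $\ell^*(s)=\max_{\vartheta\in\cM(s)}\ell(\vartheta)$.

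\begin{theorem}\label{lik}
\begin{itemize}
\item[(1)] Suppose that $h$ is known, and that C1 and C2$(\tau)$ hold with $\tau\ge C\Lambda$. For any designs, with probability tending to one, $s_0$ has a larger maximized likelihood than every other model of size $p_0$.
\item[(2)] Suppose that $h$ is unknown. For any $p\ge2$ there are designs, along an infinite sequence of sample sizes, with the following property. For any penalties $\pen(s)$ not depending on the responses, there are parameters satisfying C1 and C2$(cn^{1/3})$, with $p_0\le2$, under which
\[
P\big(s_0\text{ minimizes }-2\ell^*(s)+\pen(s)\big)\to0 .
\]
\end{itemize}
\end{theorem}

Part (1) follows from a standard union bound and is included as a benchmark. It shows that the term $n^{1/6}\sqrt{\ln p}$ is due to the unknown link. Part (2) applies to EBIC with any value of its parameter $\gamma$, and its design is a balanced two-factor layout. The likelihood gained by an irrelevant covariate there has order $n^{1/3}$ under a steadily increasing link. A penalty large enough to offset this gain hides a relevant covariate under another link. On the same parameters, $\hat s$ is consistent whenever $\ln p=o(n^{1/3})$.

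\section{Appendix: Technical Proofs}

Besides the inequalities of Hoeffding, Chernoff and Bernstein, we use the following standard facts.

\begin{description}
\item[F1] A list of $H$ affine functions on $\mathbb R^d$ has at most $(2H+1)^d$ sign patterns in $\{-,0,+\}^H$. Indeed, the largest number satisfies $N(H,d)\le N(H-1,d)+2N(H-1,d-1)$. Hence $|\cO(s)|\le n^{2|s|}$. Also, at most $p^{2d}$ models $s\in\cA$ have $|s_0\setminus s|=d$.
\item[F2] (Hardy--Littlewood.) For $a\in\ell_2(\mathbb Z)$, the sequence $\sup_{r\ge1}r^{-1}\sum_{u=1}^r|a_{l+u}|$, $l\in\mathbb Z$, has norm at most $C\|a\|_2$.
\item[F3] (Boucheron, Lugosi and Massart, 2013, Theorem 6.10.) If $F$ is a convex function of independent $[0,1]$-valued variables and is $A$-Lipschitz in the Euclidean norm, then $P(F>EF+A\sqrt{2x})\le e^{-x}$.
\item[F4] (Fano.) For laws $P_1,\dots,P_m,Q$ with $m\ge2$, a uniformly chosen index can be identified with probability at most $\{\max_j\KL(P_j\|Q)+\ln2\}/\ln m$.
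\end{description}

\begin{proof}[Proof of Lemma \ref{match}]
After the relabeling in Step 1, $\theta_1\le\dots\le\theta_n$. Let $a_i=\theta_i-\theta_j$ if $(i,j)\in M$, and $a_i=0$ if $i$ is not a head. Let $a'_j=\theta_i-\theta_j$ if $(i,j)\in M$, and $a'_j=0$ if $j$ is not a tail. We claim that
\begin{equation}\label{stable}
\theta_i-a_i\le\theta_j+a'_j\qquad\text{whenever }i\preceq_\rho j .
\end{equation}
This is clear if $i\le j$. If $i>j$, the pair $(i,j)$ is discordant. Consider the moment when $i$ is processed. If $j$ is already a tail, its head exceeds $i$, so $a'_j\ge\theta_i-\theta_j$. Otherwise $i$ receives a tail no larger than $j$, so $a_i\ge\theta_i-\theta_j$. This proves (\ref{stable}).

Put $\vartheta_j=\max_{i\preceq_\rho j}(\theta_i-a_i)$. Each $\theta_i-a_i$ is a coordinate of $\theta$, so $\vartheta\in\Theta^n$. Transitivity gives $\vartheta\in\cC(\rho)$. Taking $i=j$ in the maximum and using (\ref{stable}), we get $\theta_j-a_j\le\vartheta_j\le\theta_j+a_j'$. Therefore
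\[
\Gamma(\rho)\le\sum_j\{\psi(a_j)+\psi(a'_j)\}=2\sum_{(i,j)\in M}\psi(\theta_i-\theta_j).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{test}]
Let $m_i=Ew_i$. The function $u\mapsto E_u\varphi(y)$ has derivative $\mathrm{Cov}_u(\varphi(y),y)$, which is continuous and positive on $\Theta$. Hence
\begin{equation}\label{mono}
m_i-m_j\ge c(\theta_i-\theta_j)\qquad\text{whenever }\theta_i\ge\theta_j .
\end{equation}
Fix a class and write $\delta_e=m_i-m_j$ for its pairs $e=(i,j)$. The class does not depend on the responses. Its pairs are disjoint, and its weights depend only on observations outside these pairs. Given the weights, Hoeffding's inequality shows that for $v\ne0$ each of the events
\begin{equation}\label{hoef}
Z>\frac{\langle v,\delta\rangle}{\|v\|_2}+\sqrt x,\qquad
Z<\frac{\langle v,\delta\rangle}{\|v\|_2}-\sqrt x
\end{equation}
has probability at most $e^{-x}$. If $\theta\in\cC(\rho)$, then every $\delta_e\le0$, and part (1) follows.

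Now let $\theta\in\cC(\sigma)$, so that every $\delta_e\ge0$. By Lemma~\ref{match} and (\ref{mono}), we can fix a class with
\[
\Gamma_0:=\|\delta\|_2^2+n^{-1/3}\|\delta\|_1\ge c\,\Gamma(\rho).
\]
The sequence $\tilde m_l=E\tilde w_l$ is nondecreasing on $\mathbb Z$, and $\tilde m_{l(i)-1}\le m_i\le\tilde m_{l(i)+1}$ for all $i$. Put $\varepsilon_{l,r}=r^{-1}\sum_{u=1}^r(\tilde w_{l+u}-\tilde m_{l+u})$. Then $E\varepsilon_{l,r}^2\le1/(4r)$ and $E\varepsilon_{l,r}^4\le1/(4r^2)$. Below, $r$ runs over $1,2,4,\dots,R$.

\medskip
(I) {\it The numerator.} Since $\lambda_r\ge2R^{-1/2}+\lambda_r/3$,
\[
U_l\ge\tilde m_{l+1}+2R^{-1/2}-\sum_r\big(|\varepsilon_{l,r}|-\lambda_r/3\big)_+ .
\]
For $\lambda>0$ we have $(|u|-\lambda)_+\le u^4/(8\lambda^3)$. So the last sum has expectation at most $R^{-3/4}\sum_rr^{1/4}/32\le R^{-1/2}$. Hence $EU_{l(i)}\ge m_i+n^{-1/3}$. By symmetry, $ED_{l(j)}\le m_j-n^{-1/3}$. The variable
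\[
G=\sum_{e=(i,j)}\delta_e\,(U_{l(i)}-D_{l(j)})
\]
thus satisfies $EG\ge\Gamma_0$. Also $G\le\langle v,\delta\rangle$.

As functions of $\tilde w$, each $U_l$ is concave and each $D_l$ is convex, so $G$ is concave. By F2, the maps $\tilde w\mapsto U$ and $\tilde w\mapsto D$ are $C$-Lipschitz. The heads lie in distinct cells, and so do the tails. Hence $G$ is $C\|\delta\|_2$-Lipschitz. By F3, with probability at least $1-e^{-x}$,
\begin{equation}\label{num}
\langle v,\delta\rangle\ge\Gamma_0-C\sqrt{\Gamma_0x}.
\end{equation}

\medskip
(II) {\it The denominator.} For $1\le l\le\lceil n/3\rceil$, let $r_l$ be the largest $r$ with $\tilde m_{l+r}-\tilde m_{l-1}\le\lambda_r$. It exists because $\lambda_1\ge1$. If $r_l=r<R$, then $\tilde m_{l+2r}-\tilde m_{l-1}>\lambda_{2r}>\lambda_r/2$. By telescoping, $\sum_l(\tilde m_{l+2r}-\tilde m_{l-1})\le3r$. So at most $6r/\lambda_r$ cells have $r_l=r$, and
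\begin{equation}\label{width}
\sum_l\lambda_{r_l}^2\le n\lambda_R^2+6\sum_rr\lambda_r\le C(n/R+\sqrt R)\le Cn^{1/3}.
\end{equation}
For $i$ in cell $l$ we have $U_l-m_i\le2\lambda_{r_l}+|\varepsilon_{l,r_l}|$. Let $V$ be the Euclidean norm of these upper bounds, taken over $l$. Since $E\varepsilon_{l,r}^2\le\lambda_r^2$, inequality (\ref{width}) gives $EV\le Cn^{1/6}$. The $r_l$ are not random, so $V$ is convex in $\tilde w$. It is $C$-Lipschitz by F2. The same statements hold for the analogous bound $V'$ on the differences $m_j-D_{l(j)}$.

Since $v_e\le\delta_e+(U_{l(i)}-m_i)_++(m_j-D_{l(j)})_+$, fact F3 gives, with probability at least $1-2e^{-x}$,
\begin{equation}\label{den}
\|v\|_2\le\|\delta\|_2+V+V'\le\sqrt{\Gamma_0}+C(n^{1/6}+\sqrt x).
\end{equation}

Suppose that $\Gamma_0\ge A\Psi(x)$ with $A$ a large constant. When (\ref{num}) and (\ref{den}) hold, we have $v\neq0$ and
\[
\frac{\langle v,\delta\rangle}{\|v\|_2}\ge c\min\{\sqrt{\Gamma_0},\ n^{-1/6}\Gamma_0\}\ge c\sqrt{Ax}>2\sqrt x .
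\]
Outside the second event of (\ref{hoef}), this gives $Z>\sqrt x$. Part (2) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Choose $\rho_0\in\cO(s_0)$ with $\theta\in\cC(\rho_0)$. It suffices to show that $\OIC(s)>0$ for all $s\in\cA$ and that $\OIC(s_0)\le0$.

\medskip
(I) {\it Case 1: $s\in\cA$.} Put $d=|s_0\setminus s|\ge1$ and $t=s\cup s_0$. Then $t\supsetneq s$ and $\rho_0\in\cO(t)$. The penalty for $t$ is at most $x_d=5(p_0\ln n+d\ln p)$. For each $\rho\in\cO(s)$ we have $\Gamma(\rho)\ge\Gamma(s)$. So (\ref{sep}) and Lemma~\ref{test}(2) give $P(T(\rho,\rho_0)\le x_d)\le4e^{-x_d}$. By F1,
\[
P\big(\OIC(s)\le0\text{ for some }s\in\cA\big)\le\sum_{d\ge1}4p^{2d}n^{2p_0}e^{-x_d}\le1/n .
\]

\medskip
(II) {\it Case 2: $s=s_0$.} Take $\rho=\rho_0$. At most $p^d/d!$ models $t$ add $d$ covariates to $s_0$. By F1 and Lemma~\ref{test}(1),
\[
P(\OIC(s_0)>0)\le\sum_{d\ge1}\frac{p^d}{d!}\,n^{2(p_0+d)}\cdot11\,n^{-2(p_0+d)-1}p^{-d}\le19/n .
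\]

The last assertion of the theorem follows from $\Gamma(s)\ge\Delta(s)$ and $\Psi(p_0\ln n+d\ln p)\le d\,\Psi(\Lambda)$.
\end{proof}

Both parts of Theorem~\ref{lower} use the following bound. Let $f_0,f_1$ be densities of the family whose parameters lie in $\Theta$ and differ by a small $a$. If $f$ and $f'$ are mixtures of $f_0$ and $f_1$, then
\begin{equation}\label{chi}
1\le\int f^2/f'\le e^{B_1a^2}.
\end{equation}
The lower bound is the Cauchy--Schwarz inequality. By joint convexity of $f^2/f'$, it suffices to check the upper bound for unmixed densities with parameters $u,u'$. There the integral equals $\exp\{b(2u-u')-2b(u)+b(u')\}$.

\begin{proof}[Proof of Theorem \ref{lower}(1)]
By the local limit theorem, there are $c_0,C_0>0$ such that, for all $d\ge1$, the density of $d^{-1/2}(x_{11}+\dots+x_{1d})$ is at most $C_0$ everywhere and at least $c_0$ on $[-1/4,1/4]$. Put $L=\ln p$, $k=p_0-1$ and $S_i=k^{-1/2}\sum_{j\le k}x_{ij}$. For a small fixed $\epsilon>0$, let
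\[
K=\big\lceil\min(n^{1/3},\sqrt{n/L})\big\rceil,\qquad
N=\big\lceil\sqrt{n/L}/K\big\rceil,\qquad
\delta=\frac1{32KN},\qquad a=\frac\epsilon K .
\]
Then $KN\asymp\sqrt{n/L}$. Moreover, either $N=1$ or $K\ge n^{1/3}$.

Divide $[0,1/32)$ into $K$ equal blocks, and each block into $N$ bins of length $\delta$. Independently of each other and of $X$, choose $J$ uniformly from $\{p_0,\dots,p\}$ and one bin uniformly from each block. Let $u_l$ be the midpoint of the bin chosen in block $l$. Set
\[
\theta_i=\theta_-+a\sum_{l=1}^K1\{S_i+\delta x_{iJ}\ge u_l\},\qquad s_0=\{1,\dots,k,J\}.
\]
Then C1 holds. We show that C2$(c\epsilon^2\Psi(L))$ holds with probability tending to one, and that $J$ cannot be recovered.

\medskip
(I) {\it Separation.} Condition on $J$ and the $u_l$. Let $s\in\cA$ omit $d$ of the first $k$ covariates. If $d\ge1$, let $I$ be the set of these $d$ covariates and put $\omega=\sqrt{d/k}$. If $d=0$, then $J\notin s$, and we put $I=\{J\}$ and $\omega=\delta$. In both cases
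\[
S_i+\delta x_{iJ}=\omega W_i+V_i,\qquad W_i=|I|^{-1/2}\sum_{j\in I}x_{ij},
\]
where $V_i$ depends only on columns outside $I$. We claim that
\begin{equation}\label{margin}
P(|V_i-u_l|\le\omega/8)\ge c\omega .
\end{equation}
For $d=0$ this follows from the density bound for $V_i=S_i$. For $d\ge1$, put $V_i'=V_i-\delta x_{iJ}$, which is independent of $x_{iJ}$, and note that $|u_l-\delta x_{iJ}|\le1/32$. If $d\le k/2$, then $V_i'$ has density at least $c_0$ on $[-1/6,1/6]$, which gives (\ref{margin}). If $d>k/2$, then $\omega/8>1/16$, and (\ref{margin}) follows from $P(|V_i'|\le1/32)\ge c_0/16$.

Let $H_l=\{i:\omega W_i+V_i\ge u_l\}$. Given the columns outside $I$, the events $\{i\in H_l\}$ are independent. When $|V_i-u_l|\le\omega/8$, their probabilities lie in $[c_0/8,1-c_0/8]$. The same columns determine the family of upper level sets $\{i:\vartheta_i>u\}$ with $\vartheta\in\cM(s)$ and $u\in\mathbb R$. By F1 this family has at most $(n+1)n^{2p_0}$ members.

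Apply Chernoff's inequality first to the number of $i$ with $|V_i-u_l|\le\omega/8$, and then conditionally to the number of disagreements among these $i$. Except with probability $2K(n+1)n^{2p_0}e^{-cn\omega}$,
\begin{equation}\label{dis}
|H_l\triangle G|\ge cn\omega\qquad\text{for all $l$ and all upper level sets $G$.}
\end{equation}
At most $2p^{2(d+1)}$ models have a given $d$. Furthermore, $n\omega/\{p_0\ln n+(d+1)L\}\to\infty$ uniformly in $d$. For $d\ge1$ this follows from $n\omega\ge nd/p_0$ and $p_0\Lambda=o(n)$. For $d=0$ it follows from $n\omega\asymp\sqrt{nL}$, $\ln n\le L=o(n)$ and $p_0^2\ln n=o(n)$. So (\ref{dis}) holds for all $s\in\cA$ with probability tending to one.

On this event take $\vartheta\in\cM(s)$, and let $G_l=\{i:\vartheta_i>\theta_-+(l-1/2)a\}$. Let $\nu_i$ be the number of $l$ with $i\in H_l\triangle G_l$. Then $|\theta_i-\vartheta_i|\ge a\nu_i/2$ and $\sum_i\nu_i\ge cKn\omega$. The sum $\sum_i\nu_i^2$ is at least $\sum_i\nu_i$ and at least $(\sum_i\nu_i)^2/n$. Hence
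\[
\Delta(s)\ge c\epsilon^2\max(n\omega/K,\ n\omega^2).
\]
For $d=0$ we have $n\omega/K\ge c\Psi(L)$. For $d\ge1$, condition C3 gives $n\omega^2\ge(d+1)\Psi(L)$ for large $n$. This proves C2$(c\epsilon^2\Psi(L))$.

\medskip
(II) {\it Information.} Now condition only on the first $k$ columns. Let $n_l$ be the number of $S_i$ in block $l$, and $n_{lr}$ the number in its $r$th bin. With probability tending to one, $\max_ln_l\le C_0n/K$, and we assume this.

Let $P_j$ be the joint law of the other columns and the responses when $J=j$, averaged over the $u_l$. Let $Q$ be the product of these two marginal laws. It does not depend on $j$. An observation in block $l$ has parameter $\theta_-+(l-1)a$ or $\theta_-+la$, according to $u_l$ and $x_{ij}$ alone. Observations outside the blocks have fixed parameters. Hence
\[
\KL(P_j\|Q)\le\sum_l\ln(1+\chi_l^2),
\]
where $\chi^2_l$ is the chi-square divergence for block $l$.

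Within block $l$, let $z$ denote the entries of column $j$. Let $F_r(y|z)$ be the density of the responses when bin $r$ is chosen, and let $F_r(y)=E_zF_r(y|z)$. Since $|\delta x_{ij}|\le\delta/2$, the density $F_r(y|z)$ depends, almost surely, only on the entries of $z$ in bin $r$. For fixed $y$ these $N$ variables are therefore independent. Using this and the convexity of $1/u$,
\[
\chi_l^2=\int\frac{N^{-2}\sum_r\Var_zF_r(y|z)}{N^{-1}\sum_{r'}F_{r'}(y)}
\le\frac1{N^3}\sum_{r,r'}\int\frac{E_zF_r(y|z)^2-F_r(y)^2}{F_{r'}(y)} .
\]
Each density here is a product of mixtures of the kind in (\ref{chi}). Separate the factors outside bin $r$ from those inside. The last integral is then at most
\[
e^{B_1a^2(n_l-n_{lr})}\big(e^{B_1a^2n_{lr}}-1\big)\le B_1a^2n_{lr}\,e^{B_1a^2n_l}.
\]
If $N=1$, the left side gives $\ln(1+\chi^2_l)\le B_1a^2n_l$. If $N>1$, then $a^2n_l\le C_0\epsilon^2$, and the right side gives $\chi_l^2\le Ca^2n_l/N^2$. In both cases
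\[
\KL(P_j\|Q)\le Ca^2n/N^2\le C\epsilon^2L .
\]

By F4, no procedure finds $J$ with probability above $C\epsilon^2+o(1)$. Given $X$, the minimax error is at least the Bayes error minus the prior probability that C2$(\tau)$ fails. For $\tau=o(\Psi(L))$, averaging over $X$ gives $E\,\Err(X,p_0,\tau)\ge1-C\epsilon^2-o(1)$. Since $\epsilon$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(2)]
We use the familiar device of hiding a parity among weakly observed signs. The design will make the true model depend on that parity.

\medskip
(I) {\it Construction.} Put $r=\lceil\ln p_0\rceil$ and $k=r\lfloor(p_0-2)/r\rfloor$. Split $\{1,\dots,k\}$ into groups of size $r$. Each $j\le k$ receives a set $\cL_j$ of $K'$ levels from $\{1,\dots,K\}$, as follows. If $k\le n^{1/3}$, let $K'=\lfloor n^{1/3}/k\rfloor$ and $K=kK'$, and take the $\cL_j$ disjoint. Otherwise let $K=K'=1$ and $\cL_j=\{1\}$. Put
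\[
u=\lceil\sqrt{K'}\rceil,\qquad q=\lfloor n/(6kK')\rfloor,\qquad a=\epsilon/\sqrt q,\qquad H=3K+2 .
\]
Then $ku\asymp\Psi(p_0)$. Also $Ka\le3\epsilon\le(\theta_+-\theta_-)/2$ for a small constant $\epsilon$ and large $n$.

Only $p_0+1$ columns of $X$ are nonzero. Call their coefficients $\beta_0,\dots,\beta_{p_0-2},\beta_+,\beta_-$, and put $\gamma_j=\beta_j-2\beta_0$. We specify each row by its linear form $x_i^\top\beta$.
\begin{itemize}
\item[(a)] For each $j\le k$ and $l\in\cL_j$, take $q$ rows for each of the two forms $(3l-1+1/r)\beta_0\pm\gamma_j$, and $q$ reference rows $3l\beta_0$.
\item[(b)] For each group $G$ and each $z\in\{-1,1\}^G$, take $u$ rows
\[
(H+r-1)\beta_0-\sum_{j\in G}z_j\gamma_j+2\beta_{\pi(z)}
\]
and $u$ reference rows $H\beta_0$. Here $\pi(z)\in\{+,-\}$ is the sign of $\prod_jz_j$.
\item[(c)] For each $0\le j\le p_0-2$, take $\lfloor n/(8p_0)\rfloor$ rows $(H+1)\beta_j$ and equally many zero reference rows.
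\end{itemize}
Types (a) and (c) use at most $3n/4$ rows. Type (b) uses at most $2^{r+1}ku\le Cp_0\Psi(p_0)=o(n)$ rows. All remaining rows are zero.

Under hypothesis $\pi\in\{+,-\}$, set $\beta_\pi=1$ and $\beta_{-\pi}=0$. Independently for each group $G$, draw $\zeta_G=(\zeta_j)_{j\in G}$ uniformly from the sign vectors with $\pi(\zeta_G)=\pi$. Set $\beta_j=2+\zeta_j$ for $1\le j\le k$, and $\beta_j=1$ for $j=0$ and $k<j\le p_0-2$. Thus $\gamma_j=\zeta_j$ for $1\le j\le k$. The two hypotheses have different supports of size $p_0$.

Independently for each $j$, declare a uniformly chosen $u$-subset of $\cL_j$ active. When $K'=1$, every level is active. Let $\xi_l=1$ for active levels and $\xi_l=0$ otherwise. For $1\le l\le K$ define
\[
h=\theta_-+(l-1)a\ \text{ on }(3l-2,3l],\qquad h=\theta_-+(l-1+\xi_l)a\ \text{ on }(3l,3l+1].
\]
Set $h=\theta_-$ on $(-\infty,1]$, $h=\theta_-+Ka$ on $(3K+1,H]$, and $h=\theta_+$ on $(H,\infty)$. This $h$ is nondecreasing.

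Among the rows (a) for $(j,l)$, those with sign $\zeta_j$ have parameter $\theta_-+(l-1+\xi_l)a$. The others have parameter $\theta_-+(l-1)a$. Every non-reference row of type (b) or (c) has linear predictor at least $H+1$. For type (b), this holds because either $\beta_{\pi(z)}=1$, or $z\ne\zeta_G$ and $\sum_jz_j\zeta_j\le r-2$. So all responses outside (a) have a fixed law.

\medskip
(II) {\it Separation.} If $\theta_i>\theta_{i'}$ but a fitted linear predictor is no larger at $i$ than at $i'$, these two rows contribute at least $(\theta_i-\theta_{i'})^2/2$ to the squared error. By rows (c), a model omitting $d\ge1$ of $\beta_0,\dots,\beta_{p_0-2}$ therefore has $\Delta(s)\ge cdn/p_0\ge(d+1)\Psi(p_0)$ for large $n$.

Any other $s\in\cA$ omits $\beta_\pi$ and no other relevant coefficient. Consider a fitted vector $\beta'$ with $\beta'_\pi=0$, its differences $\gamma'_j$, and a group $G$. If the rows (b) with $z=\zeta_G$ are not above their reference rows, they contribute at least $cu$. Otherwise
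\[
\sum_{j\in G}\zeta_j\gamma'_j<(r-1)\beta'_0 ,
\]
so some $j\in G$ has $\zeta_j\gamma'_j<(1-1/r)\beta'_0$. Its rows (a) with sign $\zeta_j$ are then below their reference rows at all $u$ active levels. They contribute at least $uqa^2/2=\epsilon^2u/2$. Summing over the groups gives $\Delta(s)\ge c\epsilon^2ku/r$. Thus C2$(c\Psi(p_0)/\ln p_0)$ holds for every draw.

\medskip
(III) {\it Information.} Given the signs, the responses (a) for different $j$ are independent. Let $P_j^\pm$ be their law when $\zeta_j=\pm1$, and $Q_j$ their law with no active level. Let $O$ be the overlap of two independent uniform $u$-subsets of $\cL_j$. The moment generating function of $O$ is at most that of a binomial$(u,u/K')$ variable (Hoeffding, 1963, Theorem 4). With (\ref{chi}) and $u^2\le4K'$, this gives
\[
1+\chi^2(P_j^\pm\|Q_j)\le Ee^{B_1\epsilon^2O}\le\exp\{4(e^{B_1\epsilon^2}-1)\}.
\]
For small $\epsilon$, the total variation distance between $P_j^+$ and $P_j^-$ is thus at most $e^{-2}$. Under the two hypotheses, the responses (a) of a group $G$ have laws
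\[
\bigotimes_{j\in G}\frac{P_j^++P_j^-}2\ \pm\ \bigotimes_{j\in G}\frac{P_j^+-P_j^-}2 .
\]
Their total variation distance is at most $e^{-2r}\le p_0^{-2}$. There are fewer than $p_0$ independent groups, so the two hypotheses are within total variation distance $1/p_0$. Every procedure therefore has average error at least $(1-1/p_0)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lik}(1)]
Round each coordinate $h(x_i^\top\beta)$ down to a grid that divides $\Theta$ into $n$ equal parts. Since $h$ is monotone, the rounded vector is determined by the signs of at most $n^2$ affine functions of $\beta$. By F1, a model of size $p_0$ yields at most $(2n^2+1)^{p_0}$ rounded vectors. Rounding changes $\ell$ by at most $C(1+n^{-1}\sum_i|y_i|)=O_p(1)$, and moves the vector by at most $Cn^{-1/2}$.

Let $\vartheta$ be a rounded vector from a model with $|s_0\setminus s|=d\ge1$. Since $b''\ge B_0$,
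\[
E\exp[\{\ell(\vartheta)-\ell(\theta)\}/2]\le\exp(-B_0\|\vartheta-\theta\|_2^2/8)\le e^{-c\tau d}.
\]
The probability that some such vector has $\ell(\vartheta)\ge\ell(\theta)-\ln n$ is thus at most
\[
\sqrt n\,(2n^2+1)^{p_0}\sum_{d\ge1}p^{2d}e^{-c\tau d}.
\]
This tends to zero when $\tau\ge C\Lambda$. The maximized log likelihood of $s_0$ is at least $\ell(\theta)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lik}(2)]
Let $A$ be a large fixed integer, $q=AK^2$ and $n=2Kq$, with $K\to\infty$. Take $q$ observations at each point $(x_1,x_2)=(l,z)$, where $1\le l\le K$ and $z\in\{0,1\}$. All other columns are zero. We study $W=\ell^*(\{1,2\})-\ell^*(\{1\})$ under two parameters. With $\varepsilon_i=y_i-b'(\theta_i)$, we have
\begin{equation}\label{conc}
\ell(\vartheta)-\ell(\theta)\le\langle\varepsilon,\vartheta-\theta\rangle-B_0\|\vartheta-\theta\|_2^2/2\qquad(\vartheta\in\Theta^n).
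\end{equation}

\medskip
(I) {\it Case 1: $s_0=\{1\}$.} Let the parameter at level $l$ be $\theta_l=\theta_-+l\delta$, where $\delta=(\theta_+-\theta_-)/(K+1)$. Then C2$(cn)$ holds. Write $\bar y_{lz}$ for the average response at $(l,z)$, $\bar\varepsilon_l$ for the average error at level $l$, and $\hat\theta_l$ for the fit under $\{1\}$. By (\ref{conc}) and Chebyshev's inequality, with probability tending to one,
\[
\sum_l(\hat\theta_l-\theta_l)^2\le4B_0^{-2}\sum_l\bar\varepsilon_l^2\le CK/q .
\]
So at most $CK/A$ levels have $|\hat\theta_l-\theta_l|>\delta/4$. The central limit theorem holds uniformly on $\Theta$, and the levels are independent. Hence, with probability tending to one, at least $cK$ levels have $\bar y_{l1}-\bar y_{l0}\ge q^{-1/2}$. Here $c$ and $C$ do not depend on $A$.

Call a level $1<l<K$ good if it has this last property and the fits at $l-1,l,l+1$ are all within $\delta/4$ of the truth. For large $A$ there are at least $cK/2$ good levels, and $t=1/(2B_1\sqrt q)$ is at most $\delta/4$. At each good level, change the fit to $\hat\theta_l+t$ for $z=1$ and $\hat\theta_l-t$ for $z=0$. The new vector lies in $\Theta^n$ and is monotone in $x_1+x_2/2$. Each change raises $\ell$ by at least $\sqrt q\,t-B_1qt^2=1/(4B_1)$. Thus $P(W\ge c_1K)\to1$ for some $c_1>0$.

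\medskip
(II) {\it Case 2: $s_0=\{1,2\}$.} Put $l_0=\lceil K/2\rceil$ and $a=\sqrt{\epsilon K/q}$, and let
\[
\theta_i=\theta_-+a1\{x_{i1}+x_{i2}/2>l_0\}.
\]
Then $\Delta(\{1\})=\epsilon K/2$, and every model without covariate 1 has $\Delta(s)\ge c\epsilon K^2$. So C2$(\epsilon K/2)$ holds for large $K$. The vector $\theta'_i=\theta_-+a1\{x_{i1}>l_0\}$ belongs to $\cM(\{1\})$. The difference $\ell(\theta)-\ell(\theta')$ has mean at most $B_1\epsilon K/2$ and variance at most $B_1\epsilon K$. It is therefore at most $B_1\epsilon K$ with probability tending to one.

It remains to bound $\ell^*(\{1,2\})-\ell(\theta)$. For each of the at most $n^4$ orders in $\cO(\{1,2\})$, list each of the two level sets of $\theta$ in that order. By Bernstein's inequality, with probability tending to one, every initial or final segment of length $i$ in these lists has an error sum of absolute value at most $C\sqrt i\ln n$. On this event, summation by parts gives, for $v_1\ge v_2\ge\dots\ge0$ along a list or its reverse,
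\[
\Big|\sum_iv_i\varepsilon_i\Big|\le C\ln n\sum_iv_i/\sqrt i\le C(\ln n)^{3/2}\|v\|_2 .
\]
For $\vartheta\in\cM(\{1,2\})$, the vector $\vartheta-\theta$ is monotone along both lists of some order. Apply the last bound to its positive and negative parts on each list. Then (\ref{conc}) gives $\ell^*(\{1,2\})-\ell(\theta)\le C(\ln n)^3$. Hence $P(W\le c_1K/3)\to1$ for a small constant $\epsilon$.

\medskip
If $\pen(\{1,2\})-\pen(\{1\})\le c_1K$, the criterion prefers $\{1,2\}$ to the true model in Case 1. Otherwise it prefers $\{1\}$ to the true model in Case 2. Either event has probability tending to one. Since $K\asymp n^{1/3}$, the proof is complete.
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Balabdaoui, F., Durot, C. and Jankowski, H. (2019). Least squares estimation in the monotone single index model. {\it Bernoulli} {\bf 25}.
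\item Barber, R. F. and Drton, M. (2015). High-dimensional Ising model selection with Bayesian information criteria. {\it Electron. J. Statist.} {\bf 9}.
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 42}.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. {\it Biometrika} {\bf 95}.
\item Chen, J. and Chen, Z. (2012). Extended BIC for small-$n$-large-$P$ sparse GLM. {\it Statist. Sinica} {\bf 22}.
\item Cosslett, S. R. (1983). Distribution-free maximum likelihood estimator of the binary choice model. {\it Econometrica} {\bf 51}.
\item Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2022). Convergence guarantee for the sparse monotone single index model. {\it Electron. J. Statist.} {\bf 16}.
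\item D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. {\it Bernoulli} {\bf 9}.
\item Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R. and Samorodnitsky, A. (2002). Monotonicity testing over general poset domains. {\it Proc. 34th ACM STOC}.
\item Han, F., Ji, H., Ji, Z. and Wang, H. (2017). A provable smoothing approach for high dimensional generalized regression with applications in genomics. {\it Electron. J. Statist.} {\bf 11}.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} {\bf 58}.
\item Hore, R., Soloff, J. A., Barber, R. F. and Samworth, R. J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.
\item Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.
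\item Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. {\it Ann. Statist.} {\bf 17}.
\item Liu, A. and Moitra, A. (2020). Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. {\it Proc. 33rd COLT}.
\item Luo, S. and Chen, Z. (2011). Selection consistency of EBIC for GLIM with non-canonical links and diverging number of parameters. arXiv:1112.2815.
\item Neykov, M., Liu, J. S. and Cai, T. (2016). $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. {\it J. Mach. Learn. Res.} {\bf 17}.
\item Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal permutation estimation in crowd-sourcing problems. {\it Ann. Statist.} {\bf 51}.
\item Rejchel, W. and Bogdan, M. (2020). Rank-based Lasso: efficient methods for high-dimensional robust model selection. {\it J. Mach. Learn. Res.} {\bf 21}.
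\item Shen, X., Pan, W. and Zhu, Y. (2012). Likelihood-based selection and sharp parameter estimation. {\it J. Amer. Statist. Assoc.} {\bf 107}.
\item Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. {\it IEEE Trans. Inform. Theory} {\bf 55}.
\end{list}
\endgroup

\end{document}
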